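# Efficient Learning with Trees or Bounded Fan-in Networks Needs a Sample Almost Linear in the Weights, unless Clique Has a Randomized FPT Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of two layer threshold networks of fan-in one, that is, weighted sums of decision stumps. Suppose the target has $n$ inputs, $k$ hidden units and total output weight at most $B$. If computation is free, $O(k\log(nk))$ examples give any fixed accuracy. We show that $B$ takes the place of $k$ for polynomial-time algorithms that output tree ensembles or bounded fan-in two layer networks. Assume that the clique problem has no randomized fixed-parameter algorithm. Then for every fixed integer $b\ge3$, with $n\le k$ and $B=k^b$, no such algorithm can beat guessing by a constant using $B/k^2$ examples. This holds with noise-free labels, for both classification and quadratic loss. The trees have axis-parallel splits and may have any depth, and the networks may have any activation functions and weights. Since linear programming succeeds with $O(nB)$ examples, the exponent of $B$ is the best possible. In particular, under the same assumption, sums of stumps cannot be learned with these hypotheses in time polynomial in their description length.

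**Index Terms** - Artificial neural networks, bounded fan-in, decision stumps, tree ensembles, sample complexity, hardness of learning, expander graphs.

## 1 Introduction

Lee, Bartlett and Williamson [17] proved that two layer threshold networks with bounded fan-in can be learned in polynomial time under every distribution. Their polynomial involves a bound $B$ on the total magnitude of the output weights, and does not involve the number $k$ of hidden units. The size of the weights, or equivalently a margin, also governs the on-line algorithms of Auer, Kwek, Maass and Warmuth [3] and the analysis of boosting [20]. When $B$ is small and $k$ is large, such bounds are much better than those obtained by counting parameters [4].

In the opposite case they are much worse. A network with a short description can have very large weights that nearly cancel, and exhaustive search learns it from a number of examples nearly linear in $k$. Two special cases suggest that an efficient algorithm might do the same. For networks of fixed size, the algorithm of Maass [19] depends only on the bit-length of the weights. For Boolean inputs, there are polynomially many hidden units of bounded fan-in, so linear programming fits noise-free data whatever the weights are. One may therefore ask whether $B$ belongs to the problem or only to the known algorithms.

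We show that it belongs to the problem, already for fan-in one and noise-free labels. The result assumes that the clique problem has no randomized fixed-parameter algorithm. It applies to every polynomial-time learner whose hypothesis is a two layer network of bounded fan-in or a weighted sum of axis-parallel decision trees of any depth. Such a learner cannot get by with $\mathrm{poly}(n,k)B^{1-\delta}$ examples for any $\delta>0$, where $n$ is the input dimension. On the other hand, $O(nB)$ examples suffice. Lee, Bartlett and Williamson also asked whether using a larger network than the target helps computationally. When $k$ is allowed to grow, our result shows, under the same assumption, that no fixed polynomial in $n$ and $k$ is a sufficient number of hidden units.

Gaps between the sample sizes needed by efficient and inefficient learners go back to Decatur, Goldreich and Ron [11]. Blanc, Koch, Strassle and Tan [8] derived such gaps from worst-case assumptions for specially constructed classes. The closest work on natural classes concerns sparse linear regression. Zhang, Wainwright and Jordan [21] gave a lower bound for efficient estimators that must be as sparse as the target, and Foster, Karloff and Thaler [13] allowed the sparsity to grow by an almost polynomial factor. There the features are listed explicitly, so a hypothesis that uses all of them is always available. A real input supplies an unlimited number of stumps, and this is what allows our bound to exceed every fixed polynomial in $n$ and $k$.

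Like the results of Alekhnovich et al. [1] on DNF formulae and of Bhattacharyya, Ghoshal and Saket [7] on polynomial thresholds, ours restricts the form of the hypothesis. The result of [7] needs adversarial label noise, which we do not use.

The proof starts from the hardness of finding sparse solutions of linear equations. Constant gaps in the parameterized setting are proved in [6, 18], and Hair and Sahai [15] recently proved NP-hardness of a nearly linear gap. These results concern exact solutions. We need a gap that survives small errors in all the equations and arbitrary errors in a few. The equations must also have only three variables each, and the magnitude of each variable must be inversely related to how often it is tested. We construct such a system directly, by repeated hashing with expander graphs.

Section 2 gives the model and the results. Sections 3 and 4 construct the equations. Section 5 turns them into distributions that defeat functions of bounded order, and Section 6 completes the proofs.

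## 2 Learning Model and Statement of Result

Let $\sigma(z)=1$ for $z>0$ and $\sigma(z)=0$ otherwise. The targets are the networks of [17] with fan-in one.

**Definition 1** *The class $\mathcal N_{B,k}$ consists of the functions on $\mathbb R^n$ of the form*
$$x\mapsto\sum_{i=1}^k w_i\,\sigma(v_ix_{j_i}+v_{i0}),\qquad \sum_{i=1}^k|w_i|\le B,$$
*and $\mathcal N_B=\bigcup_k\mathcal N_{B,k}$. A distribution on $\mathbb R^n\times\{0,1\}$ is $(k,B)$-realizable if some $f\in\mathcal N_{B,k}$ satisfies $y=f(x)$ almost surely.*

No threshold is applied to $f$. The label equals the weighted sum itself, so the same distribution poses both a regression problem and a classification problem.

**Definition 2** *A rule of order $d$ is a function $1_\Pi(x)\varphi(x)$, where $\Pi\subseteq\mathbb R^n$ is a product of intervals and $\varphi$ is a real function of at most $d$ coordinates. The class $\mathcal H_d$ consists of all finite sums of such rules.*

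Taking $\Pi=\mathbb R^n$ gives all two layer networks of fan-in $d$, with arbitrary activation functions and weights. Taking $\varphi$ constant gives all weighted sums of axis-parallel decision trees, with one rule for each leaf. The box $\Pi$ may constrain all $n$ coordinates.

An algorithm running in time $t$ outputs at most $t$ rules. Each is given by its box, its $d$ coordinates, and a program for $\varphi$, which returns zero if it has not halted after $t$ steps. Missing or malformed output is read as the zero function. The *error* of $h$ is the probability that $\sigma(h(x)-1/2)\ne y$. Its *quadratic loss* is $\mathbf E(\bar h(x)-y)^2$, where $\bar h$ is $h$ clamped to $[0,1]$. Clamping can only reduce the loss. A coin toss has error $1/2$, and the constant $1/2$ has quadratic loss $1/4$.

Our assumption is the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$.

**Assumption C** *No bounded-error randomized algorithm decides whether an $N$-vertex graph has a clique of size $r$ in time $f(r)N^{O(1)}$, with $f$ computable.*

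**Theorem 1** *Suppose Assumption C holds. Fix integers $b\ge3$, $c\ge1$, $d\ge0$ and a number $\gamma>0$. There is no randomized algorithm with the following property for all sufficiently large $k$, all $n\le k$, and $B=k^b$. Given $B/k^2$ independent examples from any $(k,B)$-realizable distribution, it runs in time $B^c$ and outputs $h\in\mathcal H_d$ with expected error at most $1/2-\gamma$. The same holds with expected quadratic loss at most $1/4-\gamma$. Both statements hold even when the inputs are integers of $O(\log k)$ bits.*

If $b\ge(2c+2)/\delta$, then $(nk)^cB^{1-\delta}\le B/k^2$. So the theorem excludes polynomial-time learners with hypotheses in $\mathcal H_d$ that use $\mathrm{poly}(n,k)B^{1-\delta}$ examples. In particular it excludes running time polynomial in $n$, $k$ and $\log B$. It also bounds the size of the hypothesis when examples are plentiful.

**Corollary 1** *In the setting of Theorem 1, allow any number of examples. No algorithm running in time $B^c$ achieves expected error $1/2-\gamma$ with an axis-parallel tree ensemble of at most $B/k^4$ leaves, or with a two layer threshold network of fan-in $d$ and at most $B/k^4$ hidden units.*

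The matching upper bound is elementary. A related linear bound on the capacity of stumps at a given margin appears in [2].

**Theorem 2** *Let $B\ge1$ and $0<\epsilon,\delta<1/2$. There is a polynomial-time algorithm which, given*
$$m=O\!\left(\frac{nB}{\epsilon^2}\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta\right)$$
*examples from a $(k,B)$-realizable distribution, for any $k$, outputs $h\in\mathcal N_B$ that with probability at least $1-\delta$ has quadratic loss at most $\epsilon$ and error at most $2\epsilon$.*

## 3 Sparse Solutions of Linear Equations

Fix a graph on $N$ vertices and a clique size $r$. Asymptotic notation refers to $N\to\infty$ with $r$ and the other constants fixed. All statements hold once $N$ exceeds a computable function of these constants. The exponents of $N$ in running times will not depend on $r$.

For a real vector $g$, let $\mathrm{tail}_t(g)$ be its $\ell_1$ norm after the $\lfloor t\rfloor$ entries of largest magnitude are deleted. Put $\eta=1/\log^2N$. A bipartite graph of left degree $\Delta\ge4$ is a *$\kappa$-expander* if every set $S$ of at most $\kappa$ left vertices has at least $(1-\eta)\Delta|S|$ neighbours. Its adjacency matrix $A$ maps vectors indexed by the left side to vectors indexed by the right side.

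The next two lemmas are proved in the Appendix. The first is a choice of parameters in a theorem of Guruswami, Umans and Vadhan [14]. The second adapts arguments of Berinde et al. [5].

**Lemma 1** *Let $\ell$ and $\log\kappa$ be $O(\log N)$. There is a $\kappa$-expander with left side $\mathbb F_2^\ell$, degree $\Delta=N^{o(1)}$, and between $\kappa$ and $\kappa N^{o(1)}$ right vertices. Its right side is $\{1,\dots,\Delta\}\times W$ for a vector space $W$ over $\mathbb F_2$. The neighbours of $\beta$ are the pairs $(i,\lambda_i\beta)$, where the $\lambda_i$ are efficiently computable linear maps.*

Restricting the left side gives such an expander on any set of polynomial size.

**Lemma 2** *Let $A$ be the matrix of a $\kappa$-expander.*

*(a) If $x$ has at most $\kappa$ nonzero entries, which lie in any seminormed space, then $\sum_u\|(Ax)_u\|\ge\sum_i\|x_i\|$.*

*(b) Let $2t\le\kappa$, and let $\theta>0$ be the $t$-th largest magnitude of an entry of a real vector $g$. If $\mathrm{tail}_t(g)\le t\theta/(16\eta)$, then at least $2t$ entries of $Ag$ have magnitude at least $\theta/2$.*

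We write equations as signed sums of variables, with repetition allowed. The *length* of an equation is its number of terms. The *residual* of a system at an assignment is the sum of the absolute errors in its equations. Put $p=r+\binom r2$ and $K_0=\lfloor N^{1/p}\rfloor$.

**Lemma 3** *In time $N^{O(1)}$ one can construct a homogeneous system $\mathcal E$ in a root variable $\rho$ and a set $Y$ of other variables. Both $|Y|$ and the total length are at most $N^5$, and each variable occurs in $N^{o(1)}$ equations. Moreover:*

*(a) If the graph has an $r$-clique, then $\mathcal E$ has an integer solution with $\rho=1$ and $\ell_1$ norm $N^{o(1)}$.*

*(b) Otherwise, every assignment $(\rho,g)\in\mathbb R\times\mathbb R^Y$ with residual $e$ satisfies $|\rho|\le e+\Gamma\,\mathrm{tail}_{K_0}(g)$, where $\Gamma=N^{o(1)}$.*

**Proof.** We begin with the usual reduction to a vector sum problem. Divide $\mathbb F_2^\ell$ into blocks indexed by ordered pairs $(i,j)$ of distinct elements of $\{1,\dots,r\}$, each long enough to hold a vertex name. For each $i$, form the list of vectors that hold one vertex in all the blocks $(i,\cdot)$ and are zero elsewhere. For each $i<j$, form the list of vectors that hold two adjacent vertices in blocks $(i,j)$ and $(j,i)$ and are zero elsewhere. This gives lists $L_1,\dots,L_p$ of size at most $N^2$. There is an $r$-clique exactly when $0\in L_1+\dots+L_p$.

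Take the $(N+1)$-expander of Lemma 1 on $\mathbb F_2^\ell$, with right side $E$. Let $\phi(\beta)\in\mathbb R^E$ be the indicator of the neighbours of $\beta$. By linearity, there is a coordinate permutation $S_\beta$ with $S_\beta\phi(\beta')=\phi(\beta+\beta')$ for all $\beta'$. Let $U_0$ be a singleton. For $t=1,\dots,p$, take a $K_0$-expander on $U_{t-1}\times L_t$, with right side $U_t$ and matrix $A_t$. Let $\Delta=N^{o(1)}$ bound all the degrees.

The variables in $Y$ are the coordinates of vectors $x_t(u,\beta)\in\mathbb R^E$, for $(u,\beta)\in U_{t-1}\times L_t$, together with scalars $q(u)$ for $u\in U_p$. Abbreviate $y_0=\rho\,\phi(0)$ and $y_t=A_tx_t$. The equations are
$$y_{t-1}(u)=\sum_{\beta\in L_t}S_\beta\,x_t(u,\beta)\qquad(1\le t\le p,\ u\in U_{t-1}),\tag{1}$$
$$y_p(u)=q(u)\,\phi(0)\qquad(u\in U_p).\tag{2}$$
There are at most $N^{4+o(1)}$ scalar variables, and each occurs at most $\Delta+1$ times.

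For (a), let $\beta_t\in L_t$ have sum zero. Put $\omega_0=1$ and $\omega_t=A_t(\omega_{t-1}\otimes1_{\beta_t})$. Set
$$x_t(u,\beta_t)=\omega_{t-1}(u)\,\phi(\beta_1+\dots+\beta_t),\qquad q=\omega_p,$$
and set the other variables in $Y$ to zero. Then $y_t(u)=\omega_t(u)\phi(\beta_1+\dots+\beta_t)$, so (1) and (2) hold. The norm bound follows from $\|\omega_t\|_1\le\Delta^t$.

For (b), set all but the $K_0$ largest entries of $g$ to zero. The new residual satisfies $e'\le e+(\Delta+1)\mathrm{tail}_{K_0}(g)$. Let $L_t'$ be the set of $\beta$ for which some $x_t(u,\beta)$ is now nonzero. Put $Z_p=\{0\}$ and $Z_{t-1}=Z_t+L'_t$. Then $|Z_0|\le K_0^p\le N$, and $0\notin Z_0$ because there is no clique.

Let $\|y\|_{(t)}$ be the $\ell_1$ distance from $y$ to the span of $\phi(Z_t)$. This is a seminorm, and $\|S_\beta y\|_{(t-1)}\le\|y\|_{(t)}$ for $\beta\in L'_t$. Put $I_t=\sum_u\|y_t(u)\|_{(t)}$. If $e_t$ is the residual of (1) at step $t$, then Lemma 2(a) gives
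$$I_{t-1}\le e_t+\sum_{u,\beta}\|x_t(u,\beta)\|_{(t)}\le e_t+I_t .$$
Also $I_p$ is at most the residual of (2). Hence $I_0\le e'$. Finally, Lemma 2(a) for the expander defining $\phi$, applied to vectors supported on $Z_0\cup\{0\}$, gives $I_0\ge|\rho|$. $\square$

## 4 Tests on Three Variables

If there is no clique, Lemma 3 forces a solution with nonzero root to spread over more than $K_0$ variables. We now hash these variables into the roots of new copies of $\mathcal E$, and repeat. Hash tables of many sizes are provided, so that one of them is well filled however far the solution has spread. A small fraction of violated equations then cannot stop the spreading.

Given a set $\Sigma$ of names, a *test* is a pair $(a,z)\in\Sigma^3\times\{0,1\}^3$. Its *value* under functions $g_1,g_2,g_3:\Sigma\to\mathbb R$ is $\sum_iz_ig_i(a_i)$. It *fails* if the value has magnitude greater than one.

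**Theorem 3** *Let $s=N^{17}$ and $K\le N^C$, with $C$ fixed. In time $KN^{O(1)}$ one can construct a set $\Sigma$, a name $\star\in\Sigma$ and a distribution $\mathcal T$ on tests with the following properties.*

*(a) If the graph has an $r$-clique, there are integer-valued $g_1,g_2,g_3$ under which every test of $\mathcal T$ has value zero. They have at most $s$ nonzero values altogether, $g_3(\star)=|g_1(\star)|=|g_2(\star)|=1$, and*
$$|g_i(a)|\cdot\Pr_{\mathcal T}(a_i=a)\le s\quad\text{for all }i\text{ and all }a\in\Sigma.\tag{3}$$

*(b) Otherwise, whenever $g_3$ has at most $K$ nonzero values and a random test fails with probability at most $1/s$, we have $|g_3(\star)|\le5$.*

**Proof.** *The equations.* Let $J$ be the least integer with $(K_0/2)^J>K$, so that $J=O(1)$. We build a tree of depth $J$. Each node $v$ has a capacity $\kappa_v$, which is a power of two, and a set $U_v$ of *addresses* with
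$$\kappa_v\le|U_v|\le\kappa_vN^{o(1)}.$$
Each address $u$ has its own copy of $\mathcal E$, with root $\rho_v(u)$. The other variables of these copies form the set $X_v=U_v\times Y$ of *cells* of $v$.

The top node has capacity one and a single address. Its root is linked to a further variable $\star$ by the equation $\rho=N^7\star$.

A node $v$ of depth less than $J$ has one child $v'$ for each power of two $\kappa_{v'}$ between $\kappa_v$ and $4\min(K,|X_v|)$. To define it, take a $\kappa_{v'}$-expander on $X_v$, of degree $\Delta$. Split its right vertices so that each has degree at most $\lceil\Delta|X_v|/\kappa_{v'}\rceil$. This preserves expansion and adds at most $\kappa_{v'}$ vertices. The resulting right side is $U_{v'}$. To each $u\in U_{v'}$ attach the link equation
$$\rho_{v'}(u)=\frac{\kappa_{v'}}{\kappa_v}\sum_{\xi\in X_v\text{ adjacent to }u}\xi .\tag{4}$$

Integer multiples are written as repeated terms, so (4) has length at most $N^{5+o(1)}$. The equations at an address therefore have total length at most $N^6$ if the top link is excluded, and at most $N^8$ in all cases. The tree has $N^{o(1)}$ nodes.

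*The tests.* Introduce a new variable for each proper partial sum of each equation. An equation of length $\lambda$ then becomes $\lambda$ equations of the form $a+a'=a''$, in which some terms may be absent. Let $\Sigma$ be the set of all variables. Replace each short equation by three tests, with names
$$(a,a',a''),\qquad(a,-,a),\qquad(-,a',a').$$
A term that is present gets bit one. A dash or an absent term gets name $\star$ and bit zero.

If $g$ solves the equations, then $g_1=g_2=-g$ and $g_3=g$ give every test value zero. Conversely, if none of the $3\lambda$ tests of an equation fails, then $g_3$ satisfies that equation to within $3\lambda$. The distribution $\mathcal T$ chooses uniformly a node, then an address of that node, then a test at that address.

*Proof of (a).* Put $\star=1$. Going down the tree, determine each root by its link, and fill its copy of $\mathcal E$ with that multiple of the solution in Lemma 3(a). The depth is bounded, so $N^{o(1)}$ roots and cells are nonzero, and those at node $v$ have magnitude at most $\kappa_vN^8$. They occur in $N^{o(1)}$ equations. Including partial sums, at most $N^9$ variables are nonzero, and those at $v$ have magnitude at most $\kappa_vN^{16}$.

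A variable of $v$ occurs only in tests at $N^{o(1)}$ addresses, which belong to $v$ or its children. Each of these addresses has probability at most $1/\kappa_v$. This proves (3) for $a\ne\star$, and for $\star$ it is trivial.

*Proof of (b).* Call an address *good* if none of its tests fails. At each node, the fraction of addresses that are not good is at most $N^{8+o(1)}/s$. So at most $\kappa_v/4$ addresses of $v$ are not good, and the top address is good.

Define the *normalized value* of a root or cell of $v$ to be its value under $g_3$ divided by $\kappa_v$. This removes the factor in (4). At a good address, the normalized residual of $\mathcal E$ and the normalized error in (4) are each at most $3N^6/\kappa_v$.

Let $L=O(\log N)$ bound $1+\ln|X_v|$ for all $v$. Put $\mu_j=N^7(16\Gamma L)^{-j}$, so that $\mu_j\ge6N^6$ for all $j\le J$. Suppose the top root has magnitude at least $N^7$. We claim that for each $j\le J$ there are a node $v$ of depth $j$ and an integer $t$ such that
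$$(K_0/2)^j\le t\le K,\qquad\kappa_v/4<t\le\kappa_v,$$
and $t$ good addresses of $v$ have normalized root of magnitude at least $\mu_j/t$.

For $j=0$ take $t=1$. Assume the claim for some $j<J$, and let $g$ be the vector of normalized values of the cells of $v$. By Lemma 3(b), the cells at each of the $t$ addresses have $\mathrm{tail}_{K_0}$ at least $\mu_j/(2\Gamma t)$. If at most $tK_0/2$ cells are deleted, at least half of these addresses lose at most $K_0$ cells. Therefore
$$\mathrm{tail}_{tK_0/2}(g)\ge\frac{\mu_j}{4\Gamma}.\tag{5}$$

Let $\theta_1\ge\theta_2\ge\cdots$ be the magnitudes of the entries of $g$. Let $t'$ maximize $i\theta_i$ over $i>tK_0/2$, and let $\mu$ be the maximum. Summing $\theta_i\le\mu/i$ and using (5) gives
$$\mu\ge\frac{\mu_j}{4\Gamma L}=4\mu_{j+1},\qquad \mathrm{tail}_{t'}(g)\le L\mu\le\frac{t'\theta_{t'}}{16\eta}.$$
Since $\theta_{t'}>0$, we have $t'\le\min(K,|X_v|)$. Also $2t'>tK_0\ge\kappa_v$. So $v$ has a child $v'$ with $2t'\le\kappa_{v'}<4t'$.

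By Lemma 2(b), the normalized right side of (4) has magnitude at least $2\mu_{j+1}/t'$ at $2t'$ addresses of $v'$. Fewer than $t'$ of these are not good. At the others, the normalized root has magnitude at least $(2\mu_{j+1}-3N^6)/t'\ge\mu_{j+1}/t'$. This proves the claim.

For $j=J$ the claim contradicts the choice of $J$. Hence the top root has magnitude less than $N^7$. The top link holds to within $3(N^7+1)$, so $|g_3(\star)|\le5$. $\square$

## 5 Functions of Bounded Order

Theorem 3 concerns additive functions. To handle interactions, we encode each bit of a test by another test.

A *pattern of level $d$* has slots indexed by $j\in\{1,2,3\}^d$. Slot $j$ holds a word $\alpha_j\in\Sigma^d$ and a bit $z_j$. For a pattern $x$ and a name $a$, let $ax$ be the result of prefixing $a$ to every word of $x$.

We define distributions $P_0^d$ and $P_1^d$ on patterns recursively. At level zero there is one slot, with the empty word, and $P_y^0$ gives it the bit $y$. The *encoding* of a test $(a,z)$ at level $d$ is $(a_1x_1,a_2x_2,a_3x_3)$, where the $x_i\sim P^{d-1}_{z_i}$ are independent.

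The distribution $P_1^d$ is the encoding of $((\star,\star,\star),(0,0,1))$. For $P_0^d$, draw $(a,z)\sim\mathcal T$ and encode one of the following six tests, chosen uniformly:
$$(a,z),\qquad(a,0),\qquad(a^{(i)},0)\ \ (i=1,2,3),\qquad((\star,\star,\star),0).$$
Here $a^{(i)}$ is $a$ with every name except the $i$-th replaced by $\star$.

**Lemma 4** *If the graph has an $r$-clique, there are weights $w_j(\alpha)$, at most $s^d$ of them nonzero, such that under $P_y^d$ we always have $\sum_jw_j(\alpha_j)z_j=y$, and $|w_j(\alpha)|\Pr(\alpha_j=\alpha)\le s^d$ for all $j$ and $\alpha$.*

**Proof.** For $\alpha=a_1\cdots a_d$, take $w_j(\alpha)=\prod_lg_{j_l}(a_l)$, with the $g_i$ of Theorem 3(a). The identity follows by induction on $d$. Given the choices at the outer levels, a name $a\neq\star$ appears in position $i$ at the next level with probability at most $\Pr_{\mathcal T}(a_i=a)$. The inequality now follows from (3) and $|g_i(\star)|=1$. $\square$

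A function $F$ of a pattern has *order $d$* if it is a sum of functions of at most $d$ slots each. It *reads* a set $V$ of pairs (slot, word) if flipping $z_j$ never changes $F$ when $(j,\alpha_j)\notin V$. This places no restriction on its dependence on the words. Call $F$ *$d$-simple* if it has order $d$ and reads a set of fewer than $K$ pairs.

**Lemma 5** *There are constants $\Lambda_d\ge1$ and $e_d\in\mathbb N$, depending only on $d$, with the following property. If the graph has no $r$-clique, then for every $d$-simple $F$ on patterns of level $d$ and every $\theta\ge0$,*
$$P_1^d\big(|F|>\Lambda_d\theta\big)\le s^{e_d}\,P_0^d\big(|F|>\theta\big).$$

**Proof.** Write $\tilde x$ for $x$ with all bits set to zero. If $x\sim P_y^d$, the law of $\tilde x$ is pointwise at most $c_dP_0^d$, where $c_0=1$ and $c_d=6c_{d-1}^3$. This follows by induction from the definitions.

By scaling we may take $\theta=1$; the case $\theta=0$ follows by taking a limit. For $d=0$ the function is constant and the result is trivial. Let $d\ge1$, and put $\epsilon=P_0^d(|F|>1)$, $\Lambda=\Lambda_{d-1}$ and $\tau=s^{e_{d-1}}$.

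Draw independently a test $(a,z)\sim\mathcal T$ and patterns $u_i,x_i^0\sim P_0^{d-1}$ and $x_i^1\sim P_1^{d-1}$, for $i=1,2,3$. Let $F_i(a_i,x)$ be the value of $F$ when block $i$ is $a_ix$ and each other block $l$ is $\star u_l$. Define
$$G(x_1,x_2,x_3)=F(a_1x_1,a_2x_2,a_3x_3)-\sum_{i=1}^3F_i(a_i,x_i).$$
At $(x_1^0,x_2^0,x_3^0)$, each of the four terms exceeds one in magnitude with probability at most $6\epsilon$. So $|G|>4$ there with probability at most $24\epsilon$.

Consider $G$ as a function of $x_i$ alone. The summands of $F$ that involve only slots of block $i$ cancel, and the other summands involve at most $d-1$ slots of that block. Moreover, $G$ depends on the bit at $(j,\alpha)$ only if $((i,j),a_i\alpha)\in V$. Hence $G$ is $(d-1)$-simple in $x_i$. Apply the induction hypothesis to each block with $z_i=1$ in turn, conditionally on everything else. This gives
$$\Pr\big(|G(x_1^{z_1},x_2^{z_2},x_3^{z_3})|>4\Lambda^3\big)\le24\tau^3\epsilon .$$
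The first term of $G$ is now evaluated at an encoding of $(a,z)$, so it exceeds one in magnitude with probability at most $6\epsilon$. Thus, except with probability $30\tau^3\epsilon$,
$$\Big|\sum_iF_i(a_i,x_i^{z_i})\Big|\le4\Lambda^3+1.\tag{6}$$

For a name $a'$, put $g_i(a')=F_i(a',x_i^1)$ if $a'=\star$ or if $a'$ is the first letter of a word in $V$. Otherwise put $g_i(a')=0$. These functions have at most $K$ nonzero values each, and are independent of $(a,z)$.

The quantity $z_ig_i(a_i)$ can differ from $F_i(a_i,x_i^{z_i})$ only when it is zero. In that case the latter equals $F_i(a_i,x_i^0)$ or $F_i(a_i,\tilde x_i^1)$. These exceed one in magnitude with probabilities at most $6\epsilon$ and $6c_{d-1}\epsilon$ respectively. By (6), the value of the test has magnitude at most $\Lambda'=4\Lambda^3+4$, except with probability $O(\tau^3\epsilon)$.

By Markov's inequality, the functions $g_i/\Lambda'$ satisfy the conditions of Theorem 3(b), except with probability $O(s\tau^3\epsilon)$. When they do, $|g_3(\star)|\le5\Lambda'$. But $g_3(\star)=F(\star u_1,\star u_2,\star x_3^1)$ has the distribution of $F$ under $P_1^d$. So we may take $\Lambda_d=5\Lambda'$ and $e_d=3e_{d-1}+2$. $\square$

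To pass from magnitudes to signs, we hide one block of $P_1^d$ among many blocks of $P_0^d$. We use the following lemma, which is proved in the Appendix. For $\xi\in\{-1,1\}^T$, let $\xi^t$ be $\xi$ with coordinate $t$ negated.

**Lemma 6** *Fix $d$ and $0<\delta\le1$. For every polynomial $f$ of degree at most $d$, and uniform $\xi$ and $t$,*
$$\Pr\big(|f(\xi^t)-f(\xi)|>\delta|f(\xi)|\big)=O_{d,\delta}\big(T^{-2^{-d-1}}\big).$$

Put $T=s^{(e_d+1)2^{d+1}}$. Let $Q_0$ be the law of $T$ independent blocks from $P_0^d$. Let $Q_1$ be the same, except that one uniformly chosen block is drawn from $P_1^d$. The definition of a $d$-simple function applies unchanged to these $3^dT$ slots.

**Lemma 7** *If the graph has no $r$-clique, every $d$-simple $F$ satisfies $|Q_1(F>0)-Q_0(F>0)|=O(1/s)$.*

**Proof.** Draw $x\sim Q_0$ and a uniform block $t$. Obtain $x'$ by redrawing that block from $P_1^d$, and $x''$ by redrawing it from $P_0^d$. If exactly one of $F(x)$ and $F(x')$ is positive, then $|F(x')-F(x)|>|F(x)|/2$. For fixed $x$ and $t$, the change in $F$ is a $d$-simple function of the new block. Lemma 5, with $\theta=|F(x)|/(2\Lambda_d)$, therefore gives
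$$|Q_1(F>0)-Q_0(F>0)|\le s^{e_d}\Pr\Big(|F(x'')-F(x)|>\frac{|F(x)|}{2\Lambda_d}\Big).$$
To generate $(x,x'')$, first draw two candidates from $P_0^d$ for each block, and then select among them by $\xi$ and $\xi^t$. Given the candidates, $F$ is a polynomial of degree at most $d$ in $\xi$. By Lemma 6, the last probability is $O(s^{-e_d-1})$. $\square$

## 6 Main Results

It remains to represent each slot by one number. A random leading digit makes trees behave like functions of bounded order. A secret mask on the last bit limits the learner to the pairs that occur in its sample. The use of random masks to limit what a hypothesis can know is borrowed from Hirahara [16].

**Proof.** (Theorem 1) Suppose $h$ has expected quadratic loss at most $1/4-\gamma$. Thresholding it at a uniform point of $[0,1]$ gives expected error $\mathbf E|\bar h-y|\le\sqrt{1/4-\gamma}\le1/2-\gamma$. Moving the threshold adds only a constant rule. So it suffices to treat the error. Suppose that a learner as in the theorem exists.

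Use the distributions $Q_0,Q_1$ of Section 5 at level $D=d+3bc$. Set
$$n=3^DT,\quad \nu=2ns^D,\quad R=\nu^2,\quad k=\nu^3,\quad K=B=k^b,\quad m=B/k^2 .$$
The constant $e_D$, and hence $T$, does not depend on $K$, so these definitions are not circular. Every quantity is bounded by a power of $N$ whose exponent depends only on $b$, $c$ and $d$.

Identify the words with $0,\dots,M-1$, where $M=|\Sigma|^D$. Choose independent uniform mask bits $\pi(j,\alpha)$ for all slots and words. To generate an example, choose $y\in\{0,1\}$ uniformly, a pattern from $Q_y$, and independent uniform digits $\zeta_j\in\{0,\dots,R-1\}$. The input is
$$x_j=2M\zeta_j+2\alpha_j+\big(z_j\oplus\pi(j,\alpha_j)\big),\qquad j=1,\dots,n.\tag{7}$$
Run the learner on $m$ examples, and check its prediction on one further example with the same masks.

*Suppose there is a clique.* Use the weights of Lemma 4 in every block. At most $ns^D$ weights are nonzero, and $y=\sum_jw_j(\alpha_j)z_j$. Call a pair $(j,\alpha)$ *heavy* if $|w_j(\alpha)|>B/k$. By Lemma 4, the probability that any of the $m+1$ examples contains a heavy pair is at most
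$$(m+1)\cdot ns^D\cdot\frac{s^Dk}{B}\le\frac{2\nu^2}{k}=\frac2\nu .$$

Fix the masks. An example with no heavy pair satisfies $y=f(x)$, where
$$f(x)=\sum_{(j,\alpha)\text{ not heavy}}w_j(\alpha)\sum_{\zeta=0}^{R-1}1\big[x_j=2M\zeta+2\alpha+(1\oplus\pi(j,\alpha))\big].$$
On integer inputs, each indicator is the difference of two stumps. So $f$ is computed by at most $2ns^DR=k$ hidden units, each with weight of magnitude at most $B/k$. The distribution conditioned on having no heavy pair is therefore $(k,B)$-realizable. It follows that the prediction is correct with probability at least $1/2+\gamma-2/\nu$.

*Suppose there is no clique.* Let $V$ be the set of pairs that occur in the training patterns, so that $|V|\le mn<K$. Condition on the training patterns, labels and digits, on the masks of $V$, and on the coins of the learner. This fixes $h$, while the remaining masks are still independent and uniform.

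We may therefore generate the final example as follows. Draw independent uniform bits $u_1,\dots,u_n$, and use $u_j$ as the last bit in (7) whenever $(j,\alpha_j)\notin V$. For fixed $u$ and $\zeta$, the quantity $h(x)-1/2$ is then a function $F$ of the pattern, and it reads $V$.

Consider one rule of $h$. Say that its box *cuts* coordinate $j$ if its $j$-th interval contains some but not all of the integers in $[2M\zeta_j,2M(\zeta_j+1))$. This happens for at most two values of $\zeta_j$. The digits are independent, so the probability that any of the at most $B^c$ rules cuts more than $3bc$ coordinates is at most
$$B^c\,(2n/R)^{3bc+1}\le\nu^{3bc}\,\nu^{-3bc-1}=1/\nu .$$
Outside this event, each rule depends on at most $d+3bc=D$ slots, so $F$ is $D$-simple. The pattern and its label are independent of $u$ and $\zeta$. By Lemma 7, the prediction is correct with probability at most $1/2+O(1/s)+1/\nu$.

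For large $N$, the two cases differ in success probability by at least $\gamma/2$. A constant number of independent repetitions distinguishes them, in time $N^{O(1)}$ with an exponent independent of $r$. When $N$ is below a computable function of $r$, we use exhaustive search. This contradicts Assumption C. $\square$

**Proof.** (Corollary 1) Let $S=B/k^4$ and $m=B/k^2$. On $m$ points, a box or a threshold unit realizes $m^{O(n)}$ dichotomies. The thresholded hypotheses in question therefore realize at most $m^{O(nS)}=e^{o(m)}$ dichotomies. By the Vapnik–Chervonenkis inequality, the expected maximum difference between their empirical and true errors is $o(1)$.

Draw $m$ examples and run the supposed algorithm on their empirical distribution, which is again $(k,B)$-realizable. The resulting hypothesis has expected error at most $1/2-\gamma+o(1)$, contrary to Theorem 1. $\square$

**Proof.** (Theorem 2) There are $O(nm)$ distinct stumps on the sample. Linear programming therefore finds $h\in\mathcal N_B$ with $h(x)=y$ on every example.

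For the analysis, put $q=\lceil2B/\epsilon\rceil$. Cut each axis at its quantiles into fewer than $2q$ pieces, each a single point or an open interval of probability at most $1/q$. The indicators of all the pieces span a space $\mathcal V$ of dimension at most $2nq$. A stump is constant on every piece of its axis except possibly one interval. Hence there are $h^-,h^+\in\mathcal V$ with
$$h^-\le h\le h^+,\qquad\mathbf E(h^+-h^-)\le B/q\le\epsilon/2.$$

The sets $\{(x,y):v(x)>y\}$ with $v\in\mathcal V$ form a class of VC-dimension at most $2nq+1$, as do the sets $\{(x,y):v(x)<y\}$. By the $\epsilon$-net theorem [9], a sample of size $O(\epsilon^{-1}(nq\log(1/\epsilon)+\log(1/\delta)))$ meets every such set of probability greater than $\epsilon/4$, with probability at least $1-\delta$. Since $h^-\le y\le h^+$ on the sample, these inequalities then hold with probability at least $1-\epsilon/2$. So $\mathbf E\min(1,|h(x)-y|)\le\epsilon$, which gives both bounds. $\square$

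## 7 Discussion and Open Problems

Under Assumption C, the dependence on $B$ in the algorithm of [17] cannot be replaced by a dependence on the size of the network. This remains true if the learner may use a larger fixed fan-in, other activation functions, or axis-parallel trees of any depth. For targets of fan-in one, the best exponent of $B$ in the sample size of such a learner is exactly one, up to factors polynomial in $n$ and $k$. The lower bound also applies to targets of larger fan-in, but we do not know the best exponent there.

Our lower bound depends on the form of the hypothesis. It says nothing about deep networks, or about two layer networks of unbounded fan-in. Whether sums of stumps can be learned in time polynomial in $n$, $k$ and $\log B$ with unrestricted hypotheses is left open.

We also do not know whether Assumption C can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The clique problem enters only through Lemma 3, so a natural approach is to seek an $\ell_1$-stable version of the reduction in [15].

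## 8 Appendix

### 8.1 Proof of Lemma 1

Theorem 3.3 of [14] states the following. Let $I$ be an irreducible polynomial of degree $\ell$ over $\mathbb F_q$, and let $h,t$ be positive integers. Join each polynomial $f$ of degree less than $\ell$ to the $q$ points
$$\big(i,\ f(i),\ (f^h\bmod I)(i),\ \dots,\ (f^{h^{t-1}}\bmod I)(i)\big),\qquad i\in\mathbb F_q .$$
Then every set $S$ of at most $h^t$ polynomials has at least $(q-(\ell-1)(h-1)t)|S|$ neighbours.

Take $h=2^{\lceil\sqrt{\log N}\rceil}$ and $t=\max(1,\lceil\log_h\kappa\rceil)=O(\sqrt{\log N})$. Let $q$ be the least power of two with $q\ge h\ell t/\eta$, and keep only the polynomials with coefficients in $\mathbb F_2$. As observed in [10], the maps are $\mathbb F_2$-linear because $h$ and $q$ are powers of two. The degree is $q=N^{o(1)}$, and
$$\kappa\le q^{t+1}\le\kappa h^2(2\ell t/\eta)^{t+1}=\kappa N^{o(1)}.\qquad\square$$

### 8.2 Proof of Lemma 2

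(a) Order the nonzero entries by decreasing seminorm. Call an edge $(i,u)$ *late* if $u$ is also joined to an earlier entry. By expansion, the first $j$ entries have at most $\eta\Delta j$ late edges, for every $j$. Summation by parts shows that the sum of $\|x_i\|$ over late edges is at most $\eta\Delta\sum_i\|x_i\|$. The triangle inequality at each $u$ gives
$$\sum_u\|(Ax)_u\|\ge(1-2\eta)\Delta\sum_i\|x_i\|\ge\sum_i\|x_i\|.$$

(b) Order the entries by decreasing magnitude, and divide them into consecutive groups $S_0,S_1,\dots$ of size $t$, the last possibly smaller. Let $U$ be the neighbourhood of $S_0$. At least $(1-2\eta)\Delta t$ vertices of $U$ have exactly one neighbour in $S_0$.

For $l\ge1$, the expansion of $S_0\cup S_l$ shows that at most $2\eta\Delta t$ edges join $S_l$ to $U$. Entries in $S_1$ have magnitude at most $\theta$. For $l\ge2$, entries in $S_l$ have magnitude at most the average magnitude in $S_{l-1}$. So the entries outside $S_0$ contribute to $U$ a total magnitude of at most
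$$2\eta\Delta\big(t\theta+\mathrm{tail}_t(g)\big)\le(2\eta+1/8)\Delta t\theta .$$
They contribute more than $\theta/2$ to at most $(4\eta+1/4)\Delta t$ vertices. This leaves at least $(3/4-6\eta)\Delta t\ge2t$ vertices $u$ with $|(Ag)_u|\ge\theta/2$. $\square$

### 8.3 Proof of Lemma 6

We use the average sensitivity bound of Diakonikolas et al. [12]: a polynomial of degree at most $d$ has different signs at $\xi$ and $\xi^t$ with probability $O(T^{-2^{-d}})$.

Let $\psi_d(\delta)$ be the supremum of the probability in the lemma over all $f$, so that $\psi_0=0$. Take $f$ multilinear and put $f_t=\partial f/\partial\xi_t$. The event in question is $2|f_t(\xi)|>\delta|f(\xi)|$. Let $\psi$ be its probability, and draw a second independent index $t'$. By Jensen's inequality and symmetry, with probability at least $\psi^2/2$ we have
$$\delta|f(\xi)|<2q\le2|f_t(\xi)|,\qquad\text{where }q=|f_{t'}(\xi)|.\tag{8}$$
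Since $f_{t'}$ has degree at most $d-1$, except with probability $\psi_{d-1}(\delta/10)$ we have
$$|f_{t'}(\xi^t)-f_{t'}(\xi)|\le\delta q/10 .\tag{9}$$

Suppose (8) and (9) both hold. The interval from $f(\xi)$ to $f(\xi^t)$ has length at least $2q>0$. It contains an integer multiple $jf_{t'}(\xi)$ at distance between $q/2$ and $3q/2$ from $f(\xi)$. This point is at least $q/2$ from both ends, and $|j|\le2/\delta+3/2\le4/\delta$. By (9), $jf_{t'}$ changes by at most $2q/5$ between $\xi$ and $\xi^t$. So $f-jf_{t'}$ has strictly opposite signs at these two points.

Apply the sensitivity bound for each fixed $t'$ and each of the $O(1/\delta)$ values of $j$. This gives
$$\psi_d(\delta)^2\le2\psi_{d-1}(\delta/10)+O\big(\delta^{-1}T^{-2^{-d}}\big),$$
and the lemma follows by induction on $d$. $\square$
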